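# Polynomial-Time Learning of Rule Ensembles and Threshold Circuits with Generic Weights on All Gates from High-Precision Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning a weighted ensemble of conjunctions is hard in the worst case. We show that, for real labels measured to high precision, the hardness is confined to exceptional weights, even when conjunctions are replaced by threshold circuits of arbitrary depth. Let the label be a weighted sum of all $s$ gates of an unknown circuit on Boolean inputs, with each weight independently perturbed at scale $\sigma$. Suppose labels are accurate to $O(s^2\log s+\log(1/\sigma\delta\varepsilon))$ binary places. With probability $1-\delta$ over the weights, a deterministic polynomial-time learner then predicts within $\varepsilon$ in all but polynomially many rounds of every input sequence. With polynomially many bits of label precision, the same holds for numerical conjunctive features on arbitrary bags whose message weights are also perturbed. It also holds for constant-depth ReLU networks with perturbed parameters and bounded-precision inputs, provided that the output is linear and every neuron has a bias and a direct edge to the output. This includes networks with one hidden layer. If several locations respond to the same input through a full-rank weight matrix, no perturbation is needed, and at constant depth with polynomially bounded parameters inverse-polynomial label noise is tolerated. The learner does not identify the gates, which we show is NP-hard. Assuming local pseudorandom generators, we also rule out binary labels, one-bit weights, unweighted inner gates, and equal message weights.

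**Index Terms**—conjunctive feature learning, rule ensembles, smoothed analysis, mistake bounds, semidefinite programming

## 1 Introduction

A common way to forecast an event is to add up evidence from a few precursors, such as keywords that occur together in a message. Zhao, Chen, and Ye [31] allow every conjunction of keywords to be a precursor, and they search the resulting lattice with a hierarchical penalty. Their running time is polynomial in the size of the final active set, but that size has no polynomial guarantee. The underlying question remains: when can an ensemble drawn from exponentially many precursors be learned in polynomial time?

Under a standard cryptographic assumption, this cannot be done for all ensembles [11]. The hard examples, however, have finely coordinated weights. The weights in the synthetic model of [31] are Gaussian. We ask whether typical weights suffice when the precursors and the inputs remain adversarial. Three obstacles arise. **1) The features are observed only through their sum.** Accurate labels reveal linear relations among feature vectors, but these determine the features only up to an unknown linear map. **2) The linear map cannot be undone.** Recovering Boolean features from their linear mixtures is NP-hard, and known polynomial-time methods need favorable inputs. **3) Precursors may be built from other precursors.** Their number, arrangement, and coefficients then describe an arbitrary circuit.

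We overcome these obstacles without separating the features. Boolean features satisfy quadratic identities, and the space of such identities can be learned in any coordinate system. The identities define a semidefinite relaxation on which a single linear objective evaluates the entire circuit. That objective can be learned from mistakes. The contributions are as follows.

- **A learner for linearly mixed hierarchies of any depth.** If a vector label is an injective linear image of the gate values and is sufficiently accurate, it can be predicted with polynomially many mistakes in polynomial time. At constant depth with polynomially bounded parameters, inverse-polynomial accuracy suffices (Theorem 1).
- **A learner for one label with generic weights.** Outside a small set of weight vectors, which is the same for all circuits, a scalar label of polynomially many bits is enough (Theorem 2). Thus every Boolean circuit becomes learnable if its label carries a tiny, accurately measured random contribution from each gate.
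- **Consequences without distributional assumptions.** With perturbed weights and such labels, we learn rule ensembles, numerical conjunctive features with perturbed message weights, and constant-depth ReLU networks with biases and direct edges to a linear output (Corollaries 1–3).
- **Limits on the assumptions.** We give conditional lower bounds for four weaker settings and prove that identifying the features is NP-hard (Theorems 3 and 4).

The scalar-label results require exponentially small label error. They concern what is computable in polynomial time, and we do not claim a practical forecaster.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 develops the model, Section 5 gives the algorithm and its guarantees, and Section 6 gives the lower bounds. Section 7 concludes. Proofs appear in the appendices.

## 2 Related Work

**Rule Ensembles and Sparse Polynomials.** Rule ensembles are usually fitted heuristically [13] or by active-set methods for hierarchical kernels [3], [17], [31]. Worst-case learning is conditionally hard for sums of conjunctions [11] and for decision trees [30]. Membership queries make sparse polynomials tractable [26], [12]. Without queries, Kocaoglu et al. [19] learn $s$-sparse polynomials with perturbed coefficients in time $\mathrm{poly}(n,2^s)$. They use the parity basis and uniform inputs. We use their idea of perturbing coefficients, but work with conjunctions and circuits, polynomial dependence on $s$, and arbitrary inputs.

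**Neural Networks with Typical Weights.** Polynomial-time algorithms for nondegenerate one-hidden-layer networks assume Gaussian or symmetric inputs [2], [4], [15]. Ge et al. [15] use a quadratic identity for ReLUs to separate neurons from several outputs. In the other direction, networks can remain hard with random weights [10] or smoothed weights [9]. Those constructions apply a nonlinearity at the output, so they do not conflict with our results. We know of no earlier polynomial-time learner for smoothed one-hidden-layer networks on arbitrary bounded-precision inputs, even with noiseless labels.

**Multi-task Learning and Intermediate Supervision.** Circuits can be learned when intermediate values are revealed individually [25], [18]. Here only their mixtures are revealed. Task diversity gives statistical guarantees for shared representations [29], and efficient lifelong learning of polynomials is known with membership queries [5].

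**Lattice and Convex Methods.** Lattice reduction [20] has been used for noiseless regression [14] and periodic neurons [28]. Our decoding step is essentially the first stage of the Nguyen–Stern attack on hidden subset sums [23]. The second stage recovers the hidden binary vectors. It is efficient for suitable random instances [7], and the general problem is a binary matrix factorization [27]. We avoid that stage. We also borrow quadratic descriptions of ReLUs from network verification [24], structured prediction updates [6], online learning by cutting planes [22], and the determinant potential of [8]. The new step is to combine them through an exact relaxation that can be learned in unknown coordinates.

## 3 Problem Formulation

Inputs belong to a set $\mathcal X\subseteq\mathbb Z^n$. A *hierarchy* is a map $h=(h_1,\dots,h_s):\mathcal X\to\mathbb Z^s$. Input coordinates have level $0$, and each feature has a level in $\{1,\dots,D\}$, where $D\le s$. Each feature has one of three forms:

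- a *threshold*, $h_v=\mathbf 1[\ell_v>0]$;
- a *rectifier*, $h_v=\max(\ell_v,0)$;
- a *switch*, $h_v=h_u x_j$, where $h_u$ is a threshold of lower level.

Here $\ell_v$ is an affine function, with integer coefficients, of the inputs and the features of lower level. If a rectifier reads another feature, we require $\ell_v\ne0$ on $\mathcal X$. No such condition applies to thresholds, or to rectifiers that read only inputs.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $n,s,D$ | Numbers of inputs, features, and levels |
| $B\ge1$ | Integer bound on the absolute values of inputs and features |
| $\Gamma\ge\max(B,2)$ | Bound on the sum of absolute coefficients of each $\ell_v$ |
| $T$ | Number of labels per input |
| $\eta,\varepsilon$ | Label error and prediction tolerance, in $(0,1)$ |

Thresholds with real coefficients are included, with $\log\Gamma=O((n+s)\log((n+s)B))$. Indeed, after scaling, the conditions $\ell_v\ge1$ or $\ell_v\le0$ on the finitely many inputs form a feasible system with integer data. Cramer's rule gives an integer solution of that size.

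In each round, an adversary presents $x\in\mathcal X$ and the learner predicts a label. The learner then receives a rational label $\tilde y$ within distance $\eta$ of the truth. A *mistake* is a prediction at distance more than $\varepsilon$ from the truth. The learner is told the numerical parameters, but nothing else about the hierarchy or its weights. Running times include reading the labels. We study two kinds of labels:

$$y(x)=Wh(x)\in\mathbb R^T,\qquad f(x)=\langle w,h(x)\rangle\in\mathbb R. \tag{1}$$

The first describes $T$ locations responding to a common input. The second describes one location. Vector norms are Euclidean unless indicated otherwise.

## 4 Model

Section 4.1 shows that one convex objective evaluates a hierarchy. Section 4.2 describes the information in a generic scalar label. Section 4.3 relates hierarchies to familiar models.

### 4.1 Computational Properties of Hierarchies

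Write a polynomial of degree at most two as $p(z)=(1,z)^\top P(1,z)$ with $P$ symmetric, and put $\|p\|=\|P\|_F$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}p=\langle P,Z\rangle$, where $Z\succeq0$ and $Z_{00}=1$. It is nonnegative on squares of affine functions, so it satisfies the Cauchy–Schwarz inequality.

Use variables $\xi\in\mathbb R^n$ for inputs and $g\in\mathbb R^s$ for features. An *identity* is a polynomial of degree at most two that vanishes at $(x',h(x'))$ for every $x'\in\mathcal X$. Call $\tilde{\mathbb E}$ *$\zeta$-consistent with $x$* if

$$\tilde{\mathbb E}\|\xi-x\|^2\le\zeta,\qquad |\tilde{\mathbb E}p|\le\zeta\|p\|\quad\text{for every identity }p. \tag{2}$$

**Lemma 1.** *Every hierarchy has a polynomial $q(\xi,g)$ of degree at most two, with $\|q\|\le(ns\Gamma)^{O(D)}$, that satisfies the following. For every $x\in\mathcal X$, every $\zeta\in(0,1]$, and every $\tilde{\mathbb E}$ that is $\zeta$-consistent with $x$,*

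$$\sum_v|\tilde{\mathbb E}g_v-h_v(x)|\le q(x,h(x))-\tilde{\mathbb E}q+(ns\Gamma)^{O(D)}\sqrt\zeta .$$

The proof is in Appendix A. The same $q$ works for every input, and its coefficients have polynomial bit length at every depth. Moreover, a linear change of feature coordinates preserves quadratic polynomials and positive semidefiniteness. The lemma can therefore be used without knowing which directions correspond to individual features.

### 4.2 Generic Weights

Set $H=2^{s+1}(s+1)^2B(sB)^s$. Call $w\in\mathbb R^s$ *$\rho$-separated* if

$$|\langle w,u\rangle|\ge\rho\quad\text{for all }u\in\mathbb Z^s\text{ with }0<\|u\|_\infty\le H. \tag{3}$$

This condition does not refer to the gates or to the input sequence.

**Lemma 2.** *Let $\sigma,\delta\in(0,1]$. Suppose $w_1,\dots,w_s$ are distinct multilinear monomials of degree at most $k$ in independent random variables with densities at most $1/\sigma$. With probability at least $1-\delta$, the vector $w$ is $\rho$-separated for*

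$$\rho=\left(\frac{\sigma\delta}{2k(2H+1)^s}\right)^k .$$

Independent perturbations of the weights are the case $k=1$.

**Lemma 3.** *Suppose $w$ is $\rho$-separated and $\eta\le\rho/(3H)$ is rational. Let $h(x^1),\dots,h(x^r)$ be linearly independent. From the observed scalar labels of $x^1,\dots,x^r,x$, one can decide in polynomial time whether*

$$h(x)=\sum_{i=1}^rF_i\,h(x^i)$$

*for some $F$. If so, one can compute $F$ exactly, and $\|F\|_1\le H$.*

Both lemmas are proved in Appendix B.

### 4.3 Relationship to Previous Models

#### 4.3.1 Rule ensembles

For a keyword set $v$, the conjunction $c_v(x)=\prod_{j\in v}x_j$ is a threshold of level one. Its subsets need not be features. In a deeper hierarchy, every feature read by another feature also has a weight in (1). This is analogous to the heredity condition of hierarchical kernel learning [3], [31].

#### 4.3.2 Numerical conjunctive features

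Let a bag $X=(x^1,\dots,x^m)$ have $m$ message slots, and give slot $i$ an unknown influence $a_i$. For a family $\mathcal U$ of keyword sets, define

$$f(X)=\sum_{v\in\mathcal U}w_v\,\phi_v(X),\qquad \phi_v(X)=\sum_{i=1}^m a_i\,c_v(x^i). \tag{4}$$

The counts of [31] have $a_i=1$. Equation (4) is a weighted sum of the $m|\mathcal U|$ thresholds $c_v(x^i)$. Their weights $a_iw_v$ are distinct monomials of degree two.

#### 4.3.3 ReLU networks

Consider a feedforward ReLU network with a linear output, in which every neuron has a bias and a direct edge to the output. A *path* starts at an input coordinate or a bias and passes through one or more neurons. If $b_u$ indicates that neuron $u$ has positive pre-activation, the output expands as

$$f(x)=\sum_{(j,\pi)}w_{j,\pi}\,x_j\prod_{u\in\pi}b_u(x). \tag{5}$$

Here $x_0=1$ represents a bias, and $w_{j,\pi}$ is the product of the parameters along the path and its final edge to the output. Distinct paths give distinct multilinear monomials.

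The path features form a hierarchy. Each $b_u$ is the feature of the one-neuron path starting at the bias of $u$. It is a threshold of the inputs and of the paths ending at predecessors of $u$. Longer paths starting at a bias are conjunctions of these thresholds. Every remaining path feature is a switch.

## 5 Optimization Algorithm

### 5.1 A Relaxation Learned from Labels

Put $N=1+n+T$. Each example gives the matrix $\tilde Z=\tilde z\tilde z^\top$, where $\tilde z=(1,x,\tilde y)$. Let $R$ bound the norms of $\tilde z$ and $(1,x,y(x))$. For a small parameter $\nu>0$, the learner maintains the operator

$$A=\nu^2I+\sum_{i\text{ stored}}\tilde Z_i\otimes\tilde Z_i$$

on $\mathbb R^{N\times N}$. Small values of $\langle P,AP\rangle$ indicate approximate identities of the stored examples.

Let $C_x$ be the matrix of $\|\xi-x\|^2$, and define

$$\mathcal K(x)=\{Z\succeq0:\ Z_{00}=1,\ \operatorname{tr}Z\le2R^2,\ \langle C_x,Z\rangle\le\nu,\ \langle Z,A^{-1}Z\rangle\le4\}. \tag{6}$$

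The label entries in the first row of $Z$ form a prediction, denoted $\hat y(Z)$.

### 5.2 Learning the Objective

The learner also maintains an objective $\Theta$ as the center of a cutting-plane search. We use the central-cut ellipsoid method [16, Theorem 3.2.1] in the following form. In dimension $k$, starting from a ball of radius $R_0$, it computes rational centers in polynomial time. It can receive at most $O(k^2\log(kR_0/r))$ cuts through its centers if all of them retain a fixed ball of radius $r$ inside the initial ball.

**Algorithm 1** Learning a linearly mixed hierarchy

Initialize $A=\nu^2I$ and an ellipsoid search for $\Theta$. In each round:

1. Receive $x$. Find $\hat Z\in\mathcal K(x)$ maximizing $\langle\Theta,Z\rangle$ to within $\varepsilon/16$, using a fixed polynomial time budget.
2. Predict $\hat y=\hat y(\hat Z)$, or predict $0$ if no feasible point was found.
3. Receive $\tilde y$ and form $\tilde Z$.
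4. If $\langle\tilde Z,A^{-1}\tilde Z\rangle>1$, add $\tilde Z\otimes\tilde Z$ to $A$.
5. Otherwise, if $\|\hat y-\tilde y\|>\varepsilon/2$, update $\Theta$ with the cut $\{\Theta':\langle\Theta'-\Theta,\tilde Z-\hat Z\rangle\ge0\}$.

Appendix C specifies $\nu$, the initial ball, and the time budget.

### 5.3 Reduction from a Single Label

For scalar labels, keep a list of examples with linearly independent feature vectors. Lemma 3 expresses each further example in this basis, or reports that it is independent of the list. In the first case, give its coordinate vector $F$ to Algorithm 1 as a label. In the second case, extend the list and restart Algorithm 1.

When Algorithm 1 predicts $\hat F$, predict $\sum_i\hat F_i\tilde y_i$, where the $\tilde y_i$ are the labels on the list. While the list is empty, predict $0$.

### 5.4 Theoretical Analysis

**Theorem 1.** *Let $h$ be a hierarchy. Suppose $y(x)=Wh(x)$ and $h(x)=Jy(x)$ on $\mathcal X$, for unknown matrices of operator norm at most $\kappa\ge1$. Put $G=nsT\Gamma\kappa/\varepsilon$. There is an absolute constant $c$ such that, if $\eta\le G^{-cD}$, Algorithm 1 makes at most*

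$$O\big((n+T)^4D\log G\big)$$

*mistakes on every input sequence. Its time per round is polynomial in $n,T,D,\log G$, and the label length.*

If $W$ has full column rank, take $J$ to be its pseudoinverse. For constant $D$ and polynomial $G$, the theorem allows adversarial label errors of inverse-polynomial size.

**Theorem 2.** *Let $h$ be a hierarchy, and let $w$ be $\rho$-separated with $\|w\|_\infty\le\Gamma$. Suppose the labels of $f=\langle w,h\rangle$ have error at most $\min(\rho,\varepsilon)/(3H)$. A deterministic learner makes at most*

$$O\Big(sD(n+s)^4\big(s\log(s\Gamma)+\log(n/\varepsilon)\big)\Big)$$

*mistakes on every input sequence. Its time per round is polynomial in $n,s,\log\Gamma,\log(1/\varepsilon),\log(1/\rho)$, and the label length.*

The proofs are in Appendices C and D. They also show that every mistake changes the learner's state, and that the number $U$ of state changes obeys the same bounds. This gives PAC learning under every input distribution. Except with probability $\delta$, any state that survives $O(\alpha^{-1}\log((U+1)/\delta))$ independent examples has mistake probability at most $\alpha$.

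The following corollaries combine Theorem 2, Lemma 2, and Section 4.3. In each, the learner has a polynomial mistake bound and polynomial time per round. The probability is over the parameters, and the guarantee then holds for every input sequence.

**Corollary 1.** *Fix $\bar w\in[-1,1]^s$ and $\sigma\in(0,1]$, and add independent uniform perturbations from $[-\sigma,\sigma]$ to obtain $w$. With probability at least $1-\delta$, the function $\sum_vw_vh_v$ is learnable simultaneously for all $s$-gate threshold circuits on $\{0,1\}^n$, of any depth and with any real gate coefficients. Labels accurate to $O(s^2\log(2s)+\log(1/\sigma\delta\varepsilon))$ binary places suffice. The bounds are polynomial in $n$ and this number of places.*

In particular, this covers ensembles of conjunctions of unrestricted length. Taking $\bar w$ to select the output gate, $\sigma\le1/(4s)$, and $\varepsilon=1/5$ also learns the circuit's Boolean output by rounding.

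**Corollary 2.** *In (4), suppose the $a_i$ and $w_v$ are independent, bounded in absolute value by $2^b$, and have densities at most $2^b$. With probability at least $1-\delta$, the function is learnable on arbitrary bags. The bounds and the required number of label bits are polynomial in $n,m,|\mathcal U|,b$, and $\log(1/\delta\varepsilon)$.*

The influences may be exponentially close to $1$, and the messages in a bag may depend on one another arbitrarily.

**Corollary 3.** *Consider a network as in Section 4.3.3 with $s$ paths and integer inputs bounded by $2^b$. Suppose its parameters are independent, bounded in absolute value by $2^b$, and have densities at most $2^b$. With probability at least $1-\delta$, the network is learnable. The bounds and the required number of label bits are polynomial in $n,s,b$, and $\log(1/\delta\varepsilon)$.*

At constant depth, $s$ is polynomial in the network size. With one hidden layer, the direct edges are automatically present. The thresholds in (5) depend on the random parameters, which causes no difficulty because (3) is a property of $w$ alone.

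## 6 Limits of Efficient Learning

We use the assumption of Daniely and Vardi [11]. For every constant $t>1$, there are a constant $k$ and a predicate $Q:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $z\in\{0,1\}^L$ and $L^t$ independent uniform ordered tuples $S$ of $k$ distinct indices. Given the tuples, no polynomial-time randomized algorithm distinguishes the bits $Q(z_S)$ from uniform bits with advantage greater than $1/3$.

**Theorem 3.** *Under this assumption, none of the following settings has a deterministic learner that succeeds with probability $1-\delta$ over the weights, at tolerance $\varepsilon=1/3$, with mistake bound and time per round polynomial in $n,s,m,1/\delta$:*

1. *conjunctions with independent uniform weights in $[-1,1]$, when only $\operatorname{sign}f$ is observed and predicted;*
2. *conjunctions with independent uniform weights in $\{-1,1\}$, with exact labels;*
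3. *two-level threshold circuits in which only the top gate has an output weight, uniform in $[1,2]$;*
4. *a single numerical conjunctive feature with all $a_i=1$ and a weight uniform in $[1,2]$.*

*In settings 3 and 4, labels may have any polynomial number of bits. Outside setting 4, take $m=1$.*

Settings 1 and 4 explain why Corollary 2 departs from the binary labels and unweighted counts of [31]. The next result explains why the learner does not name the precursors.

**Theorem 4.** *Suppose a finite sample is promised to satisfy Theorem 1 with exact labels, conjunctions as features, $T=s$, and $\kappa\le s+1$. It is NP-hard to find $s$ Boolean features on the sample whose span contains all the label coordinates.*

The proofs are in Appendices E and F.

## 7 Conclusion

With sufficiently accurate labels and a generic weight on every gate, threshold circuits of arbitrary depth can be learned in polynomial time on adversarial inputs. Prediction is possible even though recovering the gates is NP-hard, because the identities and the objective needed to evaluate a circuit can be learned in the coordinates supplied by the labels. We have not determined whether a single ensemble of conjunctions with continuously perturbed weights is learnable under every distribution when its labels have inverse-polynomial noise.

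## References

[1] P. Auer, P. Long, and A. Srinivasan. Approximating hyper-rectangles: Learning and pseudorandom sets. *JCSS*, 1998.

[2] P. Awasthi, A. Tang, and A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. *NeurIPS*, 2021.

[3] F. Bach. Exploring large feature spaces with hierarchical multiple kernel learning. *NIPS*, 2008.

[4] A. Bakshi, R. Jayaram, and D. Woodruff. Learning two layer rectified neural networks in polynomial time. *COLT*, 2019.

[5] M.-F. Balcan, A. Blum, and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.

[6] M. Collins. Discriminative training methods for hidden Markov models. *EMNLP*, 2002.

[7] J.-S. Coron and A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. *CRYPTO*, 2020.

[8] V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

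[9] A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. *NeurIPS*, 2023.

[10] A. Daniely and G. Vardi. Hardness of learning neural networks with natural weights. *NeurIPS*, 2020.

[11] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

[12] Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

[13] J. Friedman and B. Popescu. Predictive learning via rule ensembles. *Annals of Applied Statistics*, 2008.

[14] D. Gamarnik and I. Zadik. High dimensional linear regression using lattice basis reduction. *NeurIPS*, 2018.

[15] R. Ge, R. Kuditipudi, Z. Li, and X. Wang. Learning two-layer neural networks with symmetric inputs. *ICLR*, 2019.

[16] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

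[17] P. Jawanpuria, J. S. Nath, and G. Ramakrishnan. Generalized hierarchical kernel learning. *JMLR*, 2015.

[18] N. Joshi et al. A theory of learning with autoregressive chain of thought. *COLT*, 2025.

[19] M. Kocaoglu, K. Shanmugam, A. Dimakis, and A. Klivans. Sparse polynomial learning and graph sketching. *NIPS*, 2014.

[20] A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 1982.

[21] L. Lovász. Coverings and colorings of hypergraphs. *Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.

[22] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.

[23] P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*, 1999.

[24] A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2018.

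[25] R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

[26] R. Schapire and L. Sellie. Learning sparse multivariate polynomials over a field with queries and counterexamples. *JCSS*, 1996.

[27] M. Slawski, M. Hein, and P. Lutsik. Matrix factorization with binary components. *NIPS*, 2013.

[28] M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[29] N. Tripuraneni, M. Jordan, and C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.

[30] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

[31] L. Zhao, F. Chen, and Y. Ye. Efficient learning with exponentially-many conjunctive precursors to forecast spatial events.

## Appendix A: Proof of Lemma 1

*Proof.* Fix $x$ and $\tilde{\mathbb E}$. Write $e_j=\xi_j-x_j$ for an input and $e_v=g_v-h_v(x)$ for a feature. For either kind of index, put $\mu_i=\tilde{\mathbb E}e_i$ and $\beta_i=\tilde{\mathbb E}e_i^2$. Define

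$$E_d=\sqrt\zeta+\sum_{\operatorname{level}(i)\le d}(\beta_i+|\mu_i|).$$

By (2) and Cauchy–Schwarz, $E_0\le3\sqrt{n\zeta}$. Below, $C$ denotes quantities of size $\Gamma^{O(1)}$ that do not depend on $x$, the level, or $\tilde{\mathbb E}$.

For each feature $v$ of level $d$, we construct a polynomial $q_v$, independent of $x$, with $\|q_v\|\le C$ and

$$\operatorname{gap}_v:=q_v(x,h(x))-\tilde{\mathbb E}q_v\ \ge\ \beta_v+|\mu_v|-CE_{d-1}. \tag{7}$$

Drop the subscript $v$ where no confusion results, and write $E=E_{d-1}$. Note that $\zeta\le\sqrt\zeta\le E$. For a threshold or rectifier, let $\ell^*$ be the true value of $\ell$ at $x$, and put $\Delta=\ell(\xi,g)-\ell^*$. This is a linear combination of errors of lower level. Hence

$$|\tilde{\mathbb E}\Delta|\le CE,\qquad \tilde{\mathbb E}\Delta^2\le CE,\qquad |\tilde{\mathbb E}e\Delta|\le\tfrac12\beta+\tfrac12\tilde{\mathbb E}\Delta^2. \tag{8}$$

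*Thresholds.* Replace $\ell$ by $2\ell-1$. This leaves the feature unchanged and ensures $1\le|\ell^*|\le C$. Put $\tau=2h_v(x)-1=\operatorname{sign}\ell^*$. The identity $g_v^2-g_v$ equals $e^2+\tau e$, so $|\beta+\tau\mu|\le C\zeta$. Therefore

$$\ell^*\mu\le-\beta+C\zeta,\qquad |\mu|\le\beta+C\zeta.$$

Take $q_v=4g_v\ell$. By (8),

$$\operatorname{gap}_v=-4\big(\ell^*\mu+h_v(x)\tilde{\mathbb E}\Delta+\tilde{\mathbb E}e\Delta\big)\ge2\beta-CE.$$

This proves (7).

*Rectifiers.* Take $q_v=5\Gamma^2g_v$, so that $\operatorname{gap}_v=-5\Gamma^2\mu$. First suppose $\ell^*\ne0$. Then $1\le|\ell^*|\le\Gamma^2$. With $b=\mathbf 1[\ell^*>0]$, the identity $g_v(g_v-\ell)$ equals

$$|\ell^*|(e-b\Delta)+e(e-\Delta).$$

It follows that $|\mu+\tilde{\mathbb E}e(e-\Delta)/|\ell^*||\le CE$. By (8),

$$\tfrac12\beta-CE\le\tilde{\mathbb E}e(e-\Delta)\le\tfrac32\beta+CE.$$

Thus $-\mu\ge\beta/(2\Gamma^2)-CE$ and $|\mu|\le\frac32\beta+CE$. Consequently $\operatorname{gap}_v\ge\frac52\beta-CE$, which proves (7).

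If $\ell^*=0$, the rectifier reads only inputs, so $\tilde{\mathbb E}\Delta^2\le C\zeta$. The identity now equals $e(e-\Delta)$. The last inequality in (8) gives $\beta\le C\zeta$, and hence $|\mu|\le C\sqrt\zeta$. All of $\beta$, $|\mu|$, and $|\operatorname{gap}_v|$ are at most $CE$, so (7) holds again.

*Switches.* Let $h_v=h_ux_j$ and take $q_v=0$. Put

$$t=g_v-x_jg_u=e_v-x_je_u.$$

At any point $(\xi,g)=(x',h(x'))$, we have $t=g_ue_j$ with $g_u\in\{0,1\}$. Thus $t(t-e_j)$ is an identity, and its norm is at most $C$. Since $t^2-e_j^2\le2t(t-e_j)$ with a square as the difference, we obtain $\tilde{\mathbb E}t^2\le C\zeta$. Hence

$$\beta_v\le2\Gamma^2\beta_u+C\zeta,\qquad |\mu_v|\le\Gamma|\mu_u|+C\sqrt\zeta,$$

which proves (7).

Finally, fix one value of $C$ valid in (7) for all features, and let $\Lambda=2(1+sC)$. Summing (7) over level $d$ gives

$$\sum_{\operatorname{level}(v)=d}\operatorname{gap}_v\ge E_d-\tfrac\Lambda2E_{d-1}.$$

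For $q=\sum_v\Lambda^{D-\operatorname{level}(v)}q_v$, we conclude that

$$q(x,h(x))-\tilde{\mathbb E}q\ge\sum_{d=1}^D\Lambda^{D-d}\big(E_d-\tfrac\Lambda2E_{d-1}\big)\ge E_D-\tfrac12\Lambda^DE_0 .$$

Since $E_D\ge\sum_v|\mu_v|$ and $\|q\|\le sC\Lambda^D$, the lemma follows. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $p$ be a nonzero multilinear polynomial in the random variables, with integer coefficients and degree at most $k$. We claim that, for $0<t\le1$,

$$\Pr[|p|<t^k]\le2kt/\sigma .$$

A nonzero constant satisfies this trivially. Otherwise, write $p=\theta p_1+p_0$, where $p_1\ne0$ and neither $p_0$ nor $p_1$ involves the variable $\theta$. By induction, $|p_1|<t^{k-1}$ has probability at most $2(k-1)t/\sigma$. Condition on values of the other variables for which $|p_1|\ge t^{k-1}$. Then $|p|<t^k$ confines $\theta$ to an interval of length at most $2t$. This proves the claim.

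For each nonzero integer vector $u$, the polynomial $\langle w,u\rangle$ is nonzero because the monomials are distinct. Take $t=\rho^{1/k}$ and apply a union bound over at most $(2H+1)^s$ vectors. ∎

*Proof of Lemma 3.* Set $x^{r+1}=x$ and $M=2^{s+1}(s+1)(sB)^s$, so that $H=(s+1)MB$. Consider the lattice

$$\Big\{\Big(z,\ \eta^{-1}\sum_iz_i\tilde y_i\Big):z\in\mathbb Z^{r+1}\Big\}.$$

The LLL algorithm [20] finds, in polynomial time, a nonzero lattice vector at most $2^{r/2}$ times as long as the shortest one.

Suppose $h(x)$ is in the stated span. Cramer's rule gives a nonzero integer relation $\sum_iz_ih(x^i)=0$ with $\|z\|_\infty\le r!B^r\le(sB)^s$. Its lattice vector has length at most $\|z\|_2+\|z\|_1\le2(s+1)(sB)^s$. LLL therefore returns a vector of length at most $M$.

Conversely, suppose LLL returns a vector of length at most $M$, with coefficients $z$. The integer vector $u=\sum_iz_ih(x^i)$ satisfies $\|u\|_\infty\le H$ and

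$$|\langle w,u\rangle|\le\eta M+\eta\|z\|_1\le2\eta H<\rho.$$

Separation forces $u=0$. Independence of the first $r$ vectors forces $z_{r+1}\ne0$. Thus $F_i=-z_i/z_{r+1}$, and $\|F\|_1\le sM\le H$. ∎

## Appendix C: Proof of Theorem 1

*Proof.* We can take $R=G^{O(1)}$. Let $K=G^{c_1D}\ge\kappa$, for a sufficiently large absolute constant $c_1$, and put $\nu=(\varepsilon/(16K))^2$. Start the search for $\Theta$ in the ball of radius $K+1$ about zero. Write $Z(x)=zz^\top$ for $z=(1,x,y(x))$. In every round,

$$\|\tilde Z-Z(x)\|_F\le2R\eta. \tag{9}$$

*Step 1: few examples are stored.* Each update in line 4 multiplies $\det A$ by $1+\langle\tilde Z,A^{-1}\tilde Z\rangle>2$. After $d$ updates, all eigenvalues of $A$ are at most $\nu^2+dR^4$. Hence

$$2^d\le(1+dR^4/\nu^2)^{N^2}.$$

It follows that $d\le d_0$, where $d_0=O(N^2\log(NR/\nu))$. Choose the constant $c$ in the theorem so that $\eta\le\nu/(2R\sqrt{d_0})$.

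*Step 2: feasible matrices nearly satisfy every identity.* Use variables $(\xi,\upsilon)$ for inputs and labels. Suppose a quadratic polynomial with matrix $P$ vanishes at $(x',y(x'))$ for all $x'\in\mathcal X$. By (9),

$$\langle P,AP\rangle\le(\nu^2+4d_0R^2\eta^2)\|P\|_F^2\le2\nu^2\|P\|_F^2.$$

For every $Z\in\mathcal K(x)$, Cauchy–Schwarz therefore gives

$$|\langle P,Z\rangle|\le\sqrt{\langle P,AP\rangle\langle Z,A^{-1}Z\rangle}\le3\nu\|P\|_F. \tag{10}$$

*Step 3: one objective is correct throughout.* A matrix $Z\in\mathcal K(x)$ defines a pseudo-expectation in $(\xi,\upsilon)$. Substituting $g=J\upsilon$ defines one in $(\xi,g)$. This substitution increases polynomial norms by at most $\kappa^2$, so (10) shows that the latter is $3\kappa^2\nu$-consistent with $x$. Here $3\kappa^2\nu\le1$.

Each coordinate of $\upsilon-WJ\upsilon$ vanishes on true labels and has norm at most $1+\kappa^2$. Applying (10) again,

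$$\|\hat y(Z)-y(x)\|\le3\nu\sqrt T(1+\kappa^2)+\kappa\sum_v|\tilde{\mathbb E}g_v-h_v(x)|.$$

Let $\Theta^*$ be the matrix of $\kappa q(\xi,J\upsilon)$, with $q$ from Lemma 1. For sufficiently large $c_1$, we have $\|\Theta^*\|_F\le K$ and

$$\langle\Theta^*,Z(x)-Z\rangle\ge\|\hat y(Z)-y(x)\|-K\sqrt\nu. \tag{11}$$

This holds in every round and for every $Z\in\mathcal K(x)$.

*Step 4: line 1 succeeds whenever line 4 does not apply.* Suppose $\langle\tilde Z,A^{-1}\tilde Z\rangle\le1$. Then $\tilde Z\in\mathcal K(x)$. Let $I'$ be the identity matrix with its $(0,0)$ entry set to zero, and put

$$Z'=\tilde Z+tI',\qquad t=\nu/(4N).$$

Then $\operatorname{tr}Z'\le R^2+\nu/4$ and $\langle C_x,Z'\rangle\le\nu/4$. Since $A\succeq\nu^2I$, we also have $\langle Z',A^{-1}Z'\rangle\le(5/4)^2$. For any vector $a=(a_0,a')$,

$$\|a\|^2\le2\langle a,\tilde z\rangle^2+(2R^2+1)\|a'\|^2\le(3R^2/t)\,a^\top Z'a.$$

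Thus $Z'\succeq tI/(3R^2)$. Within the symmetric matrices with $Z_{00}=1$, the set $\mathcal K(x)$ therefore contains a ball of radius $\nu/G^{O(1)}$.

All constraints in (6) have exact polynomial-time separation procedures. The set is bounded, and $\Theta$ has polynomial bit length. By convexity, the feasible points within $\varepsilon/32$ of the optimum contain a ball whose radius has polynomial bit length. The ellipsoid method and bisection on the objective thus find a feasible rational point within $\varepsilon/16$ of the optimum in polynomial time. Use this time bound as the budget in line 1. In particular,

$$\langle\Theta,\tilde Z-\hat Z\rangle\le\varepsilon/16. \tag{12}$$

*Step 5: few cuts are made.* Suppose line 5 makes a cut. Since $\eta\le\varepsilon/4$, we have $\|\hat y-y(x)\|>\varepsilon/4$. Our parameters give $K\sqrt\nu=\varepsilon/16$ and $2KR\eta\le\varepsilon/16$. Equations (9) and (11) then yield

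$$\langle\Theta^*,\tilde Z-\hat Z\rangle\ge\varepsilon/8.$$

Also $\|\tilde Z-\hat Z\|_F\le3R^2$. By (12), every $\Theta'$ within $r=\varepsilon/(64R^2)$ of $\Theta^*$ satisfies

$$\langle\Theta'-\Theta,\tilde Z-\hat Z\rangle\ge\varepsilon/16-3R^2r>0.$$

All cuts retain this ball. Their number is therefore $O(N^4\log(NK/r))=O(N^4D\log G)$.

In a round with no update, $\|\hat y-y(x)\|\le\varepsilon/2+\eta\le\varepsilon$. Adding the bounds from Steps 1 and 5 proves the mistake bound. The operator $A$ is a sum of at most $d_0+1$ rational terms, and the ellipsoid method keeps polynomial bit length. This proves the time bound. ∎

## Appendix D: Proof of Theorem 2

*Proof.* Use the learner of Section 5.3, with $\eta=\min(\rho,\varepsilon)/(3H)$. We may assume that $\rho$ and $\varepsilon$ are rational. By Lemma 3, the list always has linearly independent feature vectors, so it grows at most $s$ times.

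Consider a phase with a fixed list of length $r\ge1$. Let $J$ have columns $h(x^1),\dots,h(x^r)$, and let $W$ be its pseudoinverse. On

$$\mathcal X'=\{x\in\mathcal X:h(x)\in\operatorname{range}J\},$$

the decoded labels satisfy $F(x)=Wh(x)$ and $h(x)=JF(x)$ exactly. We have $\|J\|\le sB$. Since $J^\top J$ is a nonsingular integer matrix, the product of the singular values of $J$ is at least one. Hence $\|W\|\le(sB)^{r-1}$.

Apply Theorem 1 on $\mathcal X'$, with

$$T=r,\qquad \kappa=(sB)^s,\qquad \varepsilon'=\frac{\varepsilon}{2s(s\Gamma B+1)}.$$

Here $\log G=O(s\log(s\Gamma)+\log(n/\varepsilon))$. An input outside $\mathcal X'$ ends the phase without being used for an update. Prediction on that input still takes polynomial time because line 1 has a fixed budget.

For $x\in\mathcal X'$, we have $f(x)=\sum_iF_if(x^i)$. If Algorithm 1 makes no mistake at tolerance $\varepsilon'$, then

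$$\Big|\sum_i\hat F_i\tilde y_i-f(x)\Big|\le\varepsilon'\sqrt s\,(s\Gamma B+1)+\eta\|F\|_1\le\varepsilon/2+\varepsilon/3.$$

While the list is empty, every input that does not extend it has $h(x)=0$ and is predicted correctly. Summing over at most $s$ nonempty phases, and adding the rounds that extend the list, proves the theorem. ∎

## Appendix E: Proof of Theorem 3

*Proof.* Suppose a learner makes at most $O((nsm/\delta)^C)$ mistakes, for an integer constant $C$. Take $t=C+2$ in the assumption, obtaining $k$ and $Q$. Put $\delta=2^{-2^k-2}$.

We use the encoding of [11]. Keywords are pairs $(r,l)\in[k]\times[L]$. A tuple $S=(i_1,\dots,i_k)$ becomes the message containing every keyword except the pairs $(r,i_r)$. For $b\in\{0,1\}^k$, define

$$v_b=\{(r,l):z_l\ne b_r\}.$$

The message contains $v_b$ exactly when $z_S=b$. Thus exactly one of these conjunctions holds.

In settings 1 and 2, use all the $v_b$. With probability $2^{-2^k}>\delta$, the weight of every $v_b$ has sign $2Q(b)-1$. For each seed, some weight vector with this sign pattern is therefore one on which the learner succeeds. Its labels are exactly $2Q(z_S)-1$.

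In setting 3, take the top gate to be the disjunction of the $v_b$ with $Q(b)=1$. The label is $wQ(z_S)$.

In setting 4, use the multiple-instance construction of [1]. For every $b$ with $Q(b)=1$, create a separate copy of the vocabulary and one message. That message encodes $S$ in its own copy and contains all keywords of the other copies. Let $v$ be the union of the $v_b$, each placed in its own copy. Message $b$ contains $v$ exactly when $z_S=b$. Hence the label is again $wQ(z_S)$.

A distinguisher feeds its $L^{C+2}$ tuples and bits to the learner in the appropriate encoding. In settings 3 and 4, it samples the required leading bits of $w$ itself. It enforces the learner's time bound, decodes each prediction as a bit, and accepts if at most one quarter of these bits are wrong.

In all settings, $n=O(L)$ and $s,m,1/\delta$ are constants. On generator outputs, the learner makes $O(L^C)$ mistakes with probability at least $1-\delta$, so the distinguisher accepts with at least that probability for large $L$. On uniform bits, each bit is independent of its prediction, so it accepts with probability $o(1)$. This contradicts the assumption. ∎

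## Appendix F: Proof of Theorem 4

*Proof.* Two-colorability of three-uniform hypergraphs is NP-complete [21]. Given such a hypergraph on $r$ vertices, consider the following linear forms in $z_0,\dots,z_r$:

$$z_0,\quad z_1,\dots,z_r,\quad z_a+z_b+z_c-z_0\ \text{ for every edge }\{a,b,c\}.$$

Create one keyword and one message for each form. The message contains all keywords except its own. Its label is the coefficient vector of the form, so $T=s=r+1$. Every Boolean function on these messages is a conjunction: take the keywords of the messages on which it vanishes.

The label coordinates span an $s$-dimensional space, consisting of the evaluations of all forms at a point $z$. For each $i\ge1$, the $i$th unit vector gives a Boolean evaluation. A point with $z_0=1$ gives a Boolean evaluation exactly when $z_1,\dots,z_r$ form a proper two-coloring.

If a coloring $z^*$ exists, these evaluations give conjunctions $c_1,\dots,c_r,c_0$ such that

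$$y_i=c_i\quad(i\ge1),\qquad y_0=c_0-\sum_{i\ge1}z_i^*c_i.$$

This change of basis and its inverse have norm at most $1+\sqrt r\le s+1$, so the promise holds.

Conversely, any $s$ Boolean features whose span contains the labels must span exactly this space. At least one has $z_0=1$, and it gives a proper coloring. A polynomial-time algorithm for the promised problem would therefore decide two-colorability. ∎
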